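# Matrices coupled in a chain. A term by term proof of the Eynard–Mehta theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Eynard–Mehta theorem writes every eigenvalue correlation function of a chain of $p$ hermitian $n\times n$ matrices as one determinant, provided the moments converge and the biorthogonal polynomials exist. We prove it by expanding the eigenvalue density and integrating each term. The argument rests on the definition of a determinant, Fubini's theorem and one block row operation.

## 1. Introduction

For one hermitian random matrix with density proportional to $\exp[-\operatorname{tr}V(A)]$, the correlation function of $k$ eigenvalues is a $k\times k$ determinant [1]. Eynard and Mehta [2] extended this to $p\ge2$ hermitian $n\times n$ matrices with joint density proportional to

$$\prod_{j=1}^{p-1}\exp\operatorname{tr}\Big[-\tfrac12V_j(A_j)-\tfrac12V_{j+1}(A_{j+1})+c_jA_jA_{j+1}\Big].\tag{1.1}$$

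The $c_j$ are real numbers, and each $V_j$ is a real polynomial with even degree and positive leading coefficient. Let $x_{j1},\dots,x_{jn}$ be the eigenvalues of $A_j$. As in [2], the starting point is their known joint density [3,4],

$$F=C\prod_{r<s}(x_{1r}-x_{1s})(x_{pr}-x_{ps})\prod_{j=1}^{p-1}\det\big[w_j(x_{jr},x_{j+1,s})\big]_{r,s=1}^n,\tag{1.2}$$

where $C$ makes the total integral equal to one and

$$w_j(\xi,\eta):=\exp\big[-\tfrac12V_j(\xi)-\tfrac12V_{j+1}(\eta)+c_j\xi\eta\big].\tag{1.3}$$

Given integers $0\le k_j\le n$, one observes $k_j$ eigenvalues of $A_j$ and integrates the others over the real line. This defines the correlation function

$$R_{k_1,\dots,k_p}:=\Big(\prod_{j=1}^p\frac{n!}{(n-k_j)!}\Big)\int F\,dx',\qquad dx':=\prod_{j=1}^p\ \prod_{r=k_j+1}^n dx_{jr}.\tag{1.4}$$

The theorem of [2] says that it is a determinant of order $m=k_1+\dots+k_p$. Nagao and Forrester [5] independently obtained such a formula for Dyson's Brownian motion. There are three standard ways to prove it.

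- Eynard and Mehta [2] rewrite $F$ as an $np\times np$ determinant and work out the convolution relations of its entries. They then remove the variables one at a time, by an extension of Dyson's integration theorem.
- Johansson [6] and Tracy and Widom [7] apply Andréief's identity [8] to a generating functional. They sum an operator series, use $\det(1+XY)=\det(1+YX)$ and the multiplicativity of Fredholm determinants, and read the correlations from the Fredholm expansion. Harnad and Orlov [9] give an algebraic form of this method.
- Borodin and Rains [10] work on finite sets. They find the correlation kernel of a conditional $L$-ensemble by complementary minors and inclusion–exclusion, recognize the chain as such an ensemble, and invert a block matrix indexed by the whole state space.

Here we compute (1.4) directly. A term in the expansion of $F$ is a system of $n$ paths, and integration erases the unobserved vertices from these paths. The shortened systems are exactly the terms of one determinant of order $n+m$, which a row operation reduces to order $m$. For $m=0$ this computation is the iterated Andréief identity, the first step of the second method. Our point is that the same computation, with $m$ variables held fixed, already proves the whole theorem.

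Several ingredients are borrowed. Reading a determinant as a signed sum over paths is the idea of Karlin and McGregor, Lindström, and Gessel and Viennot [11], although their cancellation of intersecting paths is not needed here. The two extra levels and the function $G$ of section 3 appear in [6]. The change of sign when an element is inserted in a cycle is used in [1,2], and $n$ auxiliary rows and columns are used in [10]. The one-level case of our lemma 1 is a case of the bordered Andréief identity of Kieburg and Guhr [12]. We do not know of an earlier term by term proof for the chain.

Section 2 states the theorem and section 3 proves it.

## 2. The correlation formula

Write $(f*g)(\xi,\eta):=\int f(\xi,\zeta)g(\zeta,\eta)\,d\zeta$, and for $1\le i,j\le p$ put

$$E_{ij}:=\begin{cases}w_i*w_{i+1}*\dots*w_{j-1},& i<j,\\ 0,& i\ge j.\end{cases}\tag{2.1}$$

Two assumptions are needed to define the kernel.

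(a) The moments $M_{k\ell}:=\int\xi^kE_{1p}(\xi,\eta)\,\eta^\ell\,d\xi\,d\eta$ converge absolutely for $0\le k,\ell<n$.

(b) There are monic polynomials $P_\ell$ and $Q_\ell$ of degree $\ell$, and constants $h_\ell\ne0$, with

$$\int P_k(\xi)E_{1p}(\xi,\eta)Q_\ell(\eta)\,d\xi\,d\eta=h_\ell\,\delta_{k\ell},\qquad 0\le k,\ell<n.\tag{2.2}$$

Both hold in the setting of [2], where the moment matrix is taken to exist and be positive definite. Set $P_{1\ell}:=P_\ell$ and $Q_{p\ell}:=Q_\ell$, and for $j>1$ and $i<p$ set

$$P_{j\ell}(\eta):=\int P_\ell(\xi)E_{1j}(\xi,\eta)\,d\xi,\qquad Q_{i\ell}(\xi):=\int E_{ip}(\xi,\eta)Q_\ell(\eta)\,d\eta.\tag{2.3}$$

The kernel is

$$K_{ij}:=H_{ij}-E_{ij},\qquad H_{ij}(\xi,\eta):=\sum_{\ell=0}^{n-1}\frac{Q_{i\ell}(\xi)P_{j\ell}(\eta)}{h_\ell}.\tag{2.4}$$

**Theorem** (Eynard and Mehta). *Assume (a) and (b). For all $0\le k_j\le n$ and all real values of the observed variables,*

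$$R_{k_1,\dots,k_p}=\det\big[K_{ij}(x_{ir},x_{js})\big]_{i,j=1,\dots,p;\ r=1,\dots,k_i;\ s=1,\dots,k_j}.\tag{2.5}$$

The rows are labeled by the pairs $(i,r)$ and the columns by the pairs $(j,s)$. An empty determinant equals one.

*Remark on convergence.* The multiple integrals in (2.1) and (2.3) converge absolutely for all values of their arguments. Indeed, replace each integrand by its absolute value. Since $w_j>0$, assumption (a) and Tonelli's theorem make the result finite almost everywhere. Apart from positive factors $e^{-V/2}$, it is a positive mixture of exponentials of linear functions of the arguments. It is therefore finite on a convex set, which must be the whole line or plane.

## 3. Proofs

We first treat the two products of differences in (1.2) as two more links of the chain. Put

$$x_{0r}=x_{p+1,r}:=r-1,\qquad w_0(\ell,\xi):=P_\ell(\xi),\qquad w_p(\xi,\ell):=Q_\ell(\xi)/h_\ell.$$

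The polynomials are monic, so Vandermonde's formula shows that $F$ is a constant multiple of

$$W:=\prod_{j=0}^{p}\det\big[w_j(x_{jr},x_{j+1,s})\big]_{r,s=1}^n.\tag{3.1}$$

Call a pair of indices $(j,r)$, with $0\le j\le p+1$ and $1\le r\le n$, a *vertex* of *level* $j$. The vertices of level $0$ form the set $A$ of *sources*, and those of level $p+1$ form the set $B$ of *sinks*. Any other vertex is *observed* if $r\le k_j$ and *unobserved* otherwise. Let $S$ be the set of the $m$ observed vertices, in a fixed order.

For vertices $u=(i,r)$ and $v=(j,s)$ define

$$G(u,v):=\begin{cases}(w_i*\dots*w_{j-1})(x_{ir},x_{js}),& i<j,\\ 0,& i\ge j,\end{cases}\tag{3.2}$$

and form the determinant of order $n+m$

$$D:=\det\begin{bmatrix}G(A,B)&G(A,S)\\ G(S,B)&G(S,S)\end{bmatrix}.\tag{3.3}$$

Two lemmas relate $D$ to the two sides of (2.5).

**Lemma 1.** $\displaystyle\int W\,dx'=(-1)^mD\,\prod_{j=1}^p(n-k_j)!$.

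**Lemma 2.** *$(-1)^mD$ is the determinant in (2.5).*

**Proof of lemma 1.** A *path* is a sequence of vertices with strictly increasing levels that runs from a source to a sink. It may skip levels. A *system* $\Gamma$ is a set of $n$ paths, no two of which share a vertex. Its weight $g(\Gamma)$ is the product of $G(u,v)$ over all its steps $u\to v$. Its sign $\varepsilon(\Gamma)$ is that of the permutation $\pi$ for which the path from source $r$ ends at sink $\pi(r)$.

Call a system *full* if it uses every vertex, and *reduced* if it uses exactly the vertices of $A\cup S\cup B$. Then

$$W=\sum_{\Gamma\ \mathrm{full}}\varepsilon(\Gamma)\,g(\Gamma),\qquad (-1)^mD=\sum_{\Gamma\ \mathrm{reduced}}\varepsilon(\Gamma)\,g(\Gamma).\tag{3.4}$$

Both formulas come from the definition of a determinant. A term of $W$ is a choice of permutations $\pi_0,\dots,\pi_p$, where $\pi_j$ matches level $j$ with level $j+1$. Such a choice is the same thing as a full system. The signs agree because $\pi=\pi_p\cdots\pi_0$.

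A term of $D$ is a bijection $\sigma:A\cup S\to B\cup S$, and by (3.2) it vanishes unless $\sigma$ raises the level of every vertex. A bijection with this property is the same thing as a reduced system, with steps $u\to\sigma(u)$. Its sign in $D$ is found by identifying source $r$ with sink $r$. Then $\sigma$ is the permutation obtained by inserting the $m$ vertices of $S$ in the cycles of $\pi$. Each insertion reverses the sign, so $\operatorname{sgn}\sigma=(-1)^m\operatorname{sgn}\pi$. This proves (3.4).

Now erase the unobserved vertices from the paths of a full system $\Gamma$. This gives a reduced system $\Gamma'$ with the same sign, since the ends of the paths are unchanged. Moreover,

$$\int g(\Gamma)\,dx'=g(\Gamma').\tag{3.5}$$

Indeed, a step $u\to v$ of $\Gamma'$ comes from a stretch of $\Gamma$ with one unobserved vertex on each level strictly between $u$ and $v$. The integral over the variables of these vertices is the convolution that defines $G(u,v)$. Different stretches have no integration variable in common, so Fubini's theorem gives (3.5).

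It remains to count the full systems that give one reduced system $\Gamma'$. Exactly $k_j$ paths of $\Gamma'$ visit level $j$, so $n-k_j$ paths skip it. To recover $\Gamma$, give the $n-k_j$ unobserved vertices of level $j$ to these paths, one to each. This can be done in $(n-k_j)!$ ways, independently for each $j$. Integrating the first sum in (3.4) therefore gives $\prod_j(n-k_j)!$ times the second. ∎

As an illustration, take $n=2$, $p=3$ and $(k_1,k_2,k_3)=(1,0,1)$, and write $jr$ for $(j,r)$. With the observed vertices in bold, one instance of erasing is

$$\begin{matrix}01\to\mathbf{11}\to22\to\mathbf{31}\to41\\ 02\to12\to21\to32\to42\end{matrix}\qquad\longmapsto\qquad\begin{matrix}01\to\mathbf{11}\to\mathbf{31}\to41\\ 02\to42\end{matrix}$$

The system on the right arises from $1!\,2!\,1!=2$ full systems, which differ by the exchange of $21$ and $22$.

**Proof of lemma 2.** By (2.2), the block $G(A,B)$ is the identity matrix. In (3.3), subtract $G(S,B)$ times the first block row from the second. This gives

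$$D=\det\big[G(S,S)-G(S,B)\,G(A,S)\big].\tag{3.6}$$

By (2.1) and (2.3), the three blocks on the right have the entries $E_{ij}(x_{ir},x_{js})$, $Q_{i\ell}(x_{ir})/h_\ell$ and $P_{j\ell}(x_{js})$ respectively. So the $m\times m$ matrix in (3.6) is $E-H=-K$. ∎

**Proof of the theorem.** The two lemmas give

$$\int W\,dx'=\det\big[K_{ij}(x_{ir},x_{js})\big]\prod_{j=1}^p(n-k_j)!.\tag{3.7}$$

Taking every $k_j=0$ shows that the total integral of $W$ is $(n!)^p$. Hence $F=W/(n!)^p$. Substituting this in (1.4) and using (3.7) gives (2.5). ∎

## 4. Conclusion

Under assumptions (a) and (b), the Eynard–Mehta formula follows from matching the terms of two finite sums. No generating functional, operator determinant or recursion on the number of variables is required.

The special form of the weights plays no part in lemma 1. It holds for any $p\ge1$, any $\sigma$-finite measure space at each level, and any complex measurable $w_0,\dots,w_p$ for which the integrals (3.2) converge absolutely. Atoms and coinciding variables need no separate treatment, because the vertices are pairs of indices and not positions.

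If the matrix $N:=G(A,B)$ is merely invertible, the row operation of lemma 2 gives

$$(-1)^mD=\det N\cdot\det\big[G(S,B)\,N^{-1}G(A,S)-G(S,S)\big].\tag{4.1}$$

The total integral of $W$ is then $(n!)^p\det N$, so the last determinant in (4.1) is the correlation function of the normalized density. The same proof thus gives the general form of the theorem stated in [6,10], for continuous and discrete variables alike.
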